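\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\im}{\mathsf{i}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\bPhi}{\bs\Phi}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}
\title{The Order of the ($\ell_1,\ell_2$)-RIP Needed for Projected Back-Projection from Phase-Only Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected Back-Projection (PBP) estimates a unit $s$-sparse signal from the phases of its measurements with error $O(\sqrt\delta)$ when the sensing matrix has the ($\ell_1,\ell_2$) Restricted Isometry Property (RIP) of order $2s$ and constant $\delta$. We determine how far this order can be lowered. For every $s\ge2$, order $s$ gives the same bound up to a universal factor, while order $s-1$ gives no bound that vanishes with $\delta$. For orders $k\le s/2$, the worst-case noiseless error on the signal direction is, up to universal factors,
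$\varepsilon=\min\{1,\ 1/k+\log(2s/k)/\log(1/\delta)\}$.
If moreover $\varepsilon$ is below a universal threshold, the largest possible RIP constant of order $s$ is comparable to $\varepsilon^{3/2}$. Thus, for small $\delta$ and $k\ge\log(1/\delta)$, doubling the order can turn a constant $\delta$ into one of size $(\log\frac1\delta)^{-3/2}$, and no worse. The classical RIP loses only a constant factor in the same operation. The lower bounds come from random matrices with independent sub-Gaussian rows.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Phase-only compressive sensing (PO-CS) seeks the direction of a sparse signal from complex linear measurements whose moduli have been discarded. The subject goes back to reconstruction from the Fourier phase~\cite{OL81}, and Boufounos brought it to compressive sensing (CS)~\cite{Bou13}. For Gaussian matrices it is now well understood: exact recovery is possible~\cite{JF21}, it is uniform and robust~\cite{CN,CNS}, and its phase transition has been studied~\cite{CLM}.

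For other matrices, a deterministic guarantee was given by Feuillen, Davies, Vandendorpe and Jacques~\cite{FDVJ}, following Foucart's analysis of one-bit CS~\cite{Fou17}. If the matrix has the ($\ell_1,\ell_2$)-RIP of order $2s$ with constant $\delta$, then Projected Back-Projection (PBP) recovers every unit $s$-sparse signal within $2\sqrt{5\delta}+4\tau$, where $\tau$ bounds the phase noise.

In linear CS, the order in such a statement matters little. The classical RIP constant grows at most linearly with the order (see \cite[Cor.~3.4]{NT09} and \cite[Thm.~1]{KZ}), so that any fixed fraction of $s$ would do, at the price of a constant factor. That argument expands $\|\bPhi\bs x\|_2^2$ over pairs of columns, and $\|\bPhi\bs x\|_1$ has no such expansion. The closest result we know for the $\ell_1$-norm is \cite[Thm.~1]{Fou23}, where conditions on pairs and quadruples of columns of a $\pm1$ matrix yield an embedding of sparse vectors with distortion near $\sqrt3$.

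In this paper, we show that the order does matter in PO-CS. After fixing the model (Sec.~\ref{sec:model}), we prove that the bound of~\cite{FDVJ} holds at order $s$, up to a universal factor, for all $s\ge2$ (Sec.~\ref{sec:order-s}). We then bound both the PBP error and the higher RIP constants from the RIP of a smaller order $k$ (Sec.~\ref{sec:beyond}). These bounds are only logarithmic in $\delta$. Finally, we build matrices that attain them up to universal factors when $k\le s/2$, and that rule out a vanishing error for every $k<s$ (Sec.~\ref{sec:examples}).

Several of our tools are borrowed. Inverting the cosine transform on spherical harmonics of low degree is a standard step in the stability theory of zonoids~\cite{BL88,Gro96}. Sandwiching a function between polynomials is the usual way to exploit bounded independence~\cite{DGJSV}. Our examples use distributions that are Gaussian except along one hidden direction, as in~\cite{DKS17}, and a removal of low-order terms in the spirit of~\cite{AGM03}. The main new step is Lemma~\ref{lem:moments}. Although the ($\ell_1,\ell_2$)-RIP only involves first absolute moments, it forces the rows, once rescaled and trimmed, to have many prescribed higher moments, even on supports much larger than its order.

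\medskip
{\bf Notations and conventions:} Vectors and matrices are bold, $[n]:=\{1,\dots,n\}$, $\im^2=-1$, and $\lambda^*$ is the conjugate of $\lambda$. We write $\scp{\bs x}{\bs y}=\sum_jx_jy_j^*$ and $\bs a\cdot\bs x=\sum_ja_jx_j$. The vector $\bs x_J$ is the restriction of $\bs x$ to $J$, padded with zeros when convenient. A function $F$ is \emph{phase-invariant} if $F(e^{\im\theta}\bs a)=F(\bs a)$ for all real $\theta$. Polynomials on $\bb C^N$ are polynomials in the coordinates and their conjugates. The vector $\bs g$ has independent circular complex Gaussian entries with $\bb E|g_j|^2=1$. With $\kappa:=2/\sqrt\pi$, we have $\kappa\,\bb E|\bs g\cdot\bs x|=\|\bs x\|_2$. The Laguerre polynomials $L_l$ are orthonormal for $e^{-t}dt$ on $[0,\infty)$, with $L_l(0)=1$; the classical facts we quote about them are in~\cite{Sze75,DLMF}. The letters $c,C$ denote positive universal constants, which may change between occurrences unless they carry an index.

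\section{Sensing model and RIP order}
\label{sec:model}

Let $\bs x_0\in\bb C^n$ be $s$-sparse, with $s\le n$ and $\|\bs x_0\|_2=1$, and let $\bPhi\in\bb C^{m\times n}$. As in~\cite{FDVJ}, we observe
\begin{equation}
\label{eq:model}
\bs z=\sign_{\bb C}(\bPhi\bs x_0)\odot e^{\im\bs\xi},\qquad \bs\xi\in\bb R^m,\quad\|\bs\xi\|_\infty\le\tau,
\end{equation}
where $\odot$ is the entrywise product and $\sign_{\bb C}(\lambda)=\lambda/|\lambda|$. Any value of modulus at most one may be given to $\sign_{\bb C}(0)$. The estimate is
\begin{equation}
\hat{\bs x}={\sf H}_s(\bPhi^H\bs z),\tag{PBP}
\end{equation}
where ${\sf H}_s$ keeps $s$ entries of largest modulus, with ties broken arbitrarily. Besides $\|\bs x_0-\hat{\bs x}\|_2$, we use the error on the direction,
\begin{equation}
\label{eq:direction}
\cl E(\bs x_0,\hat{\bs x}):=\big\|\bs x_0-\hat{\bs x}/\|\hat{\bs x}\|_2\big\|_2\le2\min\{1,\|\bs x_0-\hat{\bs x}\|_2\},
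\end{equation}
with the convention $\bs0/0=\bs0$.

\begin{definition}
Let $\delta_k(\bPhi)$ be the supremum of $\big|\|\bPhi\bs x\|_1-1\big|$ over unit $k$-sparse vectors $\bs x\in\bb C^n$. The matrix has the ($\ell_1,\ell_2$)-RIP$(k,\delta)$ if $\delta_k(\bPhi)\le\delta$. We call $k$ the order.
\end{definition}

For $1\le k\le s$ and $0<\delta<1$, the results below order $s$ are expressed through
\begin{equation}
\label{eq:eps}
\varepsilon=\varepsilon(s,k,\delta):=\min\Big\{1,\ \frac1k+\frac{\log(2s/k)}{\log(1/\delta)}\Big\}.
\end{equation}

\section{Bound on the PBP error at order $s$}
\label{sec:order-s}

For a matrix $\bs\Psi$ with rows $\bs a_1^\top,\dots,\bs a_m^\top$, set
\[
\Lambda(F):=\sum_{i=1}^mF(\bs a_i)-\kappa\,\bb EF(\bs g).
\]
The RIP says that $\Lambda$ is small on the functions $\bs a\mapsto|\bs a\cdot\bs x|$ with $\bs x$ sparse. We first extend this to other homogeneous functions of a few coordinates.

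\begin{lemma}
\label{lem:transfer}
Let $\delta_k(\bs\Psi)\le\delta$, let $I$ be a set of $r$ column indices with $1\le r\le k$, and let $\bs B$ be a diagonal matrix on $\bb C^I$ with diagonal entries in $(0,1]$. Let $P$ be a phase-invariant polynomial on $\bb C^I$ of degree at most $2p$, with $|P|\le1$ on the unit sphere. Then
\[
F(\bs a):=\|\bs B\bs a_I\|_2\,P\big(\bs B\bs a_I/\|\bs B\bs a_I\|_2\big)
\quad\text{satisfies}\quad|\Lambda(F)|\le4^r8^p\delta .
\]
\end{lemma}

\begin{proof}
On the unit sphere of $\bb C^I\simeq\bb R^{2r}$, with uniform probability measure $d\bs\omega$, write $P=\sum_{j\le p}Y_j$, where $Y_j$ is a spherical harmonic of degree $2j$. Each $Y_j$ is phase-invariant, because this decomposition commutes with rotations.

The cosine transform, whose kernel is $|\Re\scp{\bs\zeta}{\bs\omega}|$, multiplies harmonics of degree $2j$ by a number $\lambda_j$, and $\lambda_{j+1}/\lambda_j=-(2j-1)/(2j+2r+1)$ \cite[Sec.~3.4]{Gro96}. The average of $|\Re(e^{\im\theta}w)|$ over $\theta$ is $2|w|/\pi$. Phase invariance therefore gives
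\[
\int|\scp{\bs\zeta}{\bs\omega}|\,Y_j(\bs\omega)\,d\bs\omega=\mu_jY_j(\bs\zeta),\qquad\mu_j:=\tfrac\pi2\lambda_j .
\]
Here $\mu_0=\int|\omega_1|\ge1/r$ and $|\mu_j/\mu_{j+1}|\le4(j+1+r)/(j+1)$. Hence $|\mu_j|^{-1}\le r4^j\binom{r+j}{j}\le4^r8^p$ for $j\le p$.

By orthogonality, $Z:=\sum_jY_j/\mu_j$ has $\|Z\|_{L^1}\le\|Z\|_{L^2}\le4^r8^p$. Moreover, $F(\bs a)=\int|\bs a_I\cdot\bs B\bs\omega^*|\,Z(\bs\omega)\,d\bs\omega$. It remains to apply the RIP to each vector $\bs B\bs\omega^*$, whose norm is at most one.
\end{proof}

Given $\tilde{\bs z}\in\bb C^m$ with unimodular entries, consider the real seminorm
\[
\nu(\bs u):=\sum_i\big|\Im\{\tilde z_i^*(\bPhi\bs u)_i\}\big|.
\]
The next lemma shows that, if $\nu$ nearly vanishes on one vector, its values on the same support are nearly those of the Gaussian case.

\begin{lemma}
\label{lem:rigid}
For each $\eta>0$ there is $c(\eta)>0$, depending on $\eta$ only, with the following property. Let $\bs y,\bs u$ be unit vectors supported in a common set of size at most $k$, with $\scp{\bs u}{\bs y}$ real. If $\delta_k(\bPhi)\le c(\eta)$ and $\nu(\bs y)\le c(\eta)$, then
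\[
\Big|\nu(\bs u)-\tfrac2\pi\sqrt{1-\scp{\bs u}{\bs y}^2}\Big|\le\eta .
\]
\end{lemma}

\begin{proof}
The case $\bs u=\pm\bs y$ is trivial. Otherwise, $\bs u=\rho\bs y+\sqrt{1-\rho^2}\,\bs h$ with $\rho$ real and $\bs y,\bs h$ orthonormal, and $|\nu(\bs u)-\sqrt{1-\rho^2}\,\nu(\bs h)|\le\nu(\bs y)$. So it suffices to treat $\bs h$.

The matrix $\bs\Psi=(\bPhi\bs y,\bPhi\bs h)$ has $\delta_2(\bs\Psi)\le\delta_k(\bPhi)$, which we may assume is at most one. For $t>0$ and $\bs a=(X,Y)\ne\bs0$, let
\[
F_t(\bs a)=\frac{|\Im\{X^*Y\}|}{|X|+t\|\bs a\|_2},\qquad
H_t(\bs a)=\frac{t\|\bs a\|_2^2}{|X|+t\|\bs a\|_2},
\]
and let both functions vanish at $\bs0$. From $\Im\{X^*Y\}=\Re X\,\Im Y-\Im X\,\Re Y$, we see that $|\Im\{X^*Y\}|$ and $|X|\,|\Im Y|$ differ by at most $2|\Im X|\,\|\bs a\|_2$. Thus $\big||\Im Y|-F_t(\bs a)\big|\le2|\Im X|/t+H_t(\bs a)$. We apply this to $\tilde z_i^*\bs a_i$ and use phase invariance to get
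\[
\Big|\nu(\bs h)-\sum_iF_t(\bs a_i)\Big|\le\frac{2\nu(\bs y)}t+\sum_iH_t(\bs a_i).
\]

The functions $F_t,H_t$ are $1$-homogeneous. On the sphere they are continuous, and hence uniform limits of phase-invariant polynomials. Since $\sum_i\|\bs a_i\|_2\le4$, Lemma~\ref{lem:transfer} shows that, for fixed $t$, $\Lambda(F_t)$ and $\Lambda(H_t)$ tend to zero with $\delta_2(\bs\Psi)$, uniformly in $\bs\Psi$. As $t\to0$, dominated convergence gives $\bb EH_t(\bs g)\to0$ and $\kappa\bb EF_t(\bs g)\to\kappa\bb E|\Im g_2|=2/\pi$. We conclude by choosing first $t$, and then $c(\eta)$.
\end{proof}

These two lemmas let us halve the order required in~\cite{FDVJ}.

\begin{theorem}
\label{thm:order-s}
Let $s\ge2$ and $0<\delta<1$. If $\bPhi$ has the ($\ell_1,\ell_2$)-RIP$(s,\delta)$, then, for every unit $s$-sparse $\bs x_0$ observed through~\eqref{eq:model},
\[
\|\bs x_0-\hat{\bs x}\|_2\le C(\sqrt\delta+\tau).
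\]
\end{theorem}

\begin{proof}
Put $\zeta=\sqrt\delta+\tau$ and $\bs v=\bPhi^H\bs z$. If $|D|\le s$, then $\|\bs v_D\|_2^2=\scp{\bPhi\bs v_D}{\bs z}\le(1+\delta)\|\bs v_D\|_2$. In particular $\|\hat{\bs x}\|_2\le2$, so we may assume $\zeta\le1$. Then $\|\bs v_D\|_2^2\le1+3\zeta^2$.

Define $\nu$ with $\tilde z_i=z_i/|z_i|$, or $\tilde z_i=1$ if $z_i=0$. We have $\sum_i|\Re\{\tilde z_i^*(\bPhi\bs v_D)_i\}|\ge\|\bs v_D\|_2^2$. The triangle inequality in $\bb R^2$ gives $\nu(\bs v_D)^2+\|\bs v_D\|_2^4\le\|\bPhi\bs v_D\|_1^2$, whence
\begin{equation}
\label{eq:nu}
\nu(\bs v_D)^2\le4\big(1+3\zeta^2-\|\bs v_D\|_2^2\big)\qquad\text{for }|D|\le s.
\end{equation}

Let $\cl S\supset\supp\bs x_0$ have size $s$, and let $\cl T$ be the set of $s$ indices kept by ${\sf H}_s$. Since $\Re\scp{\bs x_0}{\bs v}=\sum_i|(\bPhi\bs x_0)_i|\cos\xi_i\ge1-\zeta^2$, we have
\begin{equation}
\label{eq:on-support}
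\|\bs v_{\cl S}\|_2^2\ge1-2\zeta^2,\qquad\|\bs v_{\cl S}-\bs x_0\|_2^2\le5\zeta^2 .
\end{equation}

Fix a bijection from $\cl S\setminus\cl T$ to $\cl T\setminus\cl S$. Let $B\subset\cl S\setminus\cl T$ have size at most $s/2$, let $B'$ be its image, and set $\beta=\|\bs v_B\|_2$ and $\beta'=\|\bs v_{B'}\|_2$. The definition of $\cl T$ gives $\beta'\ge\beta$. Hence both $D=\cl S$ and $D=(\cl S\setminus B)\cup B'$ satisfy $1-2\zeta^2\le\|\bs v_D\|_2^2\le1+3\zeta^2$, and so $\nu(\bs v_D)\le5\zeta$ by~\eqref{eq:nu}. Taking differences,
\begin{equation}
\label{eq:swap}
0\le\beta'^2-\beta^2\le5\zeta^2,\qquad\nu(\bs v_B-\bs v_{B'})\le10\zeta .
\end{equation}

We claim that $\beta\le C\zeta$. If not, there is a sequence of instances, of arbitrary dimensions and sparsities, along which $\zeta/\beta\to0$, and thus $\zeta\to0$. We evaluate $\nu$ at $\bs u=\bs v_B/\beta$ in two ways.

First, let $\bs y$ be the normalization of $\bs v_B-\bs v_{B'}$. By~\eqref{eq:swap}, $\nu(\bs y)\to0$ and $\scp{\bs u}{\bs y}\to1/\sqrt2$. As $|B\cup B'|\le s$, Lemma~\ref{lem:rigid} gives $\nu(\bs u)\to\sqrt2/\pi$.

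Second, let $\bs y$ be the normalization of $\bs v_{\cl S}$. The same lemma, on $\cl S$, gives $\nu(\bs u)=\frac2\pi(1-\beta^2/\|\bs v_{\cl S}\|_2^2)^{1/2}+o(1)$.

It follows that $\beta^2\to1/2$, so $\|\bs v_{B\cup B'}\|_2\to1$. Now \eqref{eq:nu} yields $\nu(\bs v_B+\bs v_{B'})\to0$. With~\eqref{eq:swap}, this gives $\nu(\bs v_B)\to0$, which contradicts $\nu(\bs v_B)=\beta\nu(\bs u)\to1/\pi$. The claim is proved.

As $s\ge2$, the set $\cl S\setminus\cl T$ splits into at most three such sets $B$. The claim and~\eqref{eq:swap} give $\|\bs v_{\cl T}-\bs v_{\cl S}\|_2\le C\zeta$, and \eqref{eq:on-support} ends the proof.
\end{proof}

The restriction $s\ge2$ is needed, because the RIP of order one allows two columns to be parallel.

\section{The ($\ell_1,\ell_2$)-RIP beyond its order}
\label{sec:beyond}

A polynomial of low degree is a sum of terms that each involve few coordinates. It is therefore natural to pass from small to large supports through moments. However, splitting a row into two halves changes the higher moments and leaves $\|\bPhi\bs x\|_1$ intact. We remove this freedom by dividing each row by its norm on a small reference subspace, and we discard the rows for which that norm is too small.

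\begin{lemma}
\label{lem:moments}
There is a universal $C_1\ge1$ with the following property. Let $q\ge2$ be even, $L\ge2$, $n\ge k\ge9q$ and $\delta_k(\bPhi)\le L^{-C_1q}$. Let $\bs x,\bs h$ be orthonormal and supported in a common set of size at most $Lk$. Then there are $\cl G\subset[m]$ and weights $w_i>0$, $i\in\cl G$, such that
\begin{equation}
\label{eq:discard}
\sum_{i\notin\cl G}\big(|(\bPhi\bs x)_i|+|(\bPhi\bs h)_i|\big)\le4^{-q}
\end{equation}
and, for every monomial $M=X^\alpha Y^\beta(X^*)^{\alpha'}(Y^*)^{\beta'}$ with $\alpha+\beta=\alpha'+\beta'=l\le q/2$,
\begin{equation}
\label{eq:moments}
|{\sf M}(M)-{\sf G}(M)|\le4^{-q}\,l!\,.
\end{equation}
Here
\[
{\sf M}(F):=\sum_{i\in\cl G}w_iF\Big(\frac{(\bPhi\bs x)_i}{w_i},\frac{(\bPhi\bs h)_i}{w_i}\Big),\qquad
{\sf G}(F):=\kappa\,\bb E\big[\sigma^{-1}F(\sigma g_1,\sigma g_2)\big],
\]
where $\sigma=\sqrt q/(4\|\bs g'\|_2)$ and $\bs g'$ is a standard complex Gaussian vector of $\bb C^{2q}$, independent of $(g_1,g_2)$.
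\end{lemma}

\begin{proof}
\emph{Reduction of the dimension.} Let $b=\lfloor k/(3q)\rfloor$, so that $b\ge3$ and $b\ge k/(6q)$. Enlarge the common support, if needed, to have size between $k$ and $Lk$. Cut it into blocks of size $b$ and at most one shorter block. There are at least $3q$ full blocks, and at most $7Lq$ blocks in all.

In each block, take an orthonormal basis of the span of the restrictions of $\bs x$ and $\bs h$. In each of $2q$ full blocks, add a unit \emph{reference} vector orthogonal to both restrictions. All these vectors form the orthonormal, $b$-sparse columns of a matrix $\bs V$. Thus $\bs\Psi=\bPhi\bs V$ has $\delta_{3q}(\bs\Psi)\le\vartheta^q$, where $\vartheta:=L^{-C_1}$.

Let $R$ index the reference vectors, so that $|R|=2q$ and $|R^c|\le14Lq$. We have $\bs x=\bs V\bs x'$ and $\bs h=\bs V\bs h'$, with $\bs x',\bs h'$ orthonormal and zero on $R$. From now on, $\bs a_i$ and $\Lambda$ refer to $\bs\Psi$.

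\emph{Discarded rows.} Let $\cl J$ be the family of subsets of $R^c$ of size at most $q$. Its cardinality is $A\le(14eL)^q$. For $J\in\cl J$, define
\[
Q_J(\bs a)=\|\bs a_R\|_2^2+\vartheta\|\bs a_J\|_2^2,\qquad
u_J(\bs a)=\frac{\vartheta\|\bs a_J\|_2^2}{Q_J(\bs a)},\qquad
\Xi=\sum_{J\in\cl J}Q_J^{1/2}u_J^q .
\]
Terms with $Q_J=0$ are set to zero, here and below. We have $\bb E\|\bs g_J\|_2^{2q}\le(2q)^q$ and $\bb E\|\bs g_R\|_2^{-2q}=\Gamma(q)/\Gamma(2q)\le q^{-q}$. Independence and Jensen's inequality give
\begin{equation}
\label{eq:ratio}
\bb E\big[\|\bs g_J\|_2^{2q}\,\|\bs g_R\|_2^{1-2q}\big]\le2^q\sqrt q .
\end{equation}
So $\bb E\,\Xi(\bs g)\le AC^q\vartheta^q$. Lemma~\ref{lem:transfer} applies to each term of $\Xi$, with $I=R\cup J$, $p=q$, and $\bs B$ equal to $1$ on $R$ and to $\sqrt\vartheta$ on $J$. Therefore
\begin{equation}
\label{eq:Xi}
\sum_i\Xi(\bs a_i)+\kappa\,\bb E\,\Xi(\bs g)\le AC^q\vartheta^q .
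\end{equation}

Call $\bs a$ \emph{good} if $\bs a_R\ne\bs0$ and $u_J(\bs a)\le1/4$ for all $J\in\cl J$. Let $\cl G$ index the good rows. A set $J$ that maximizes $\|\bs a_J\|_2$ also maximizes $Q_J$ and $u_J$. Hence
\begin{equation}
\label{eq:bad}
\max_JQ_J(\bs a)^{1/2}\le4^q\,\Xi(\bs a)\qquad\text{if $\bs a$ is not good.}
\end{equation}
Since $|\bs a\cdot\bs x'|+|\bs a\cdot\bs h'|\le2\sum_{j\notin R}|a_j|\le2A\vartheta^{-1/2}\max_JQ_J^{1/2}$, the left side of~\eqref{eq:discard} is at most $A^2C^q\vartheta^{q/2}$.

\emph{Moments.} Let $P(\bs a)=M(\bs a\cdot\bs x',\bs a\cdot\bs h')$. Write $P=\sum_{J\in\cl J}P_J$, where $P_J$ gathers the monomials that involve exactly the coordinates in $J$. Inclusion--exclusion gives $P_J(\bs a)=\sum_{I\subset J}(-1)^{|J\setminus I|}P(\bs a_I)$, so that
\begin{equation}
\label{eq:PJ}
|P_J(\bs a)|\le2^q\|\bs a_J\|_2^{2l}\le2^q\vartheta^{-l}Q_J(\bs a)^l .
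\end{equation}
Let $T$ be the Taylor polynomial of degree $q-1$ of $(1-u)^{1/2-l}$ at zero. By Cauchy's estimate on $|u|=1/2$, the $j$-th Taylor coefficient has modulus at most $2^{l+1+j}$. So $|T|\le4^q$ on $[0,1]$, and $|(1-u)^{1/2-l}-T(u)|\le8^qu^q$ on $[0,1/4]$. We compare
\[
F_0(\bs a)=\bs1_{\{\bs a\text{ good}\}}\,P(\bs a)\|\bs a_R\|_2^{1-2l}
\qquad\text{with}\qquad
F=\sum_{J\in\cl J}P_J\,Q_J^{1/2-l}\,T(u_J).
\]
After division by $8^q\vartheta^{-l}$, each term of $F$ is covered by Lemma~\ref{lem:transfer} with $p=2q$. Thus $|\Lambda(F)|\le AC^q\vartheta^{q-l}$.

We also have $|F_0-F|\le AC^q\vartheta^{-l}\,\Xi$ everywhere. On good vectors, this follows from $\|\bs a_R\|_2^2=Q_J(1-u_J)$, \eqref{eq:PJ} and the Taylor remainder. On the others, it follows from \eqref{eq:bad}, \eqref{eq:PJ} and the bound on $T$. By~\eqref{eq:Xi}, $|\Lambda(F_0)|\le A^2C^q\vartheta^{q/2}$.

It remains to remove the indicator on the Gaussian side. If $\bs g$ is not good and $J$ maximizes $\|\bs g_J\|_2$, then almost surely $3\vartheta\|\bs g_J\|_2^2>\|\bs g_R\|_2^2>0$. Hence
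\[
|P(\bs g)|\,\|\bs g_R\|_2^{1-2l}\le A2^q(3\vartheta)^{q-l}\,\|\bs g_J\|_2^{2q}\,\|\bs g_R\|_2^{1-2q}.
\]
Summing over $J$ and using~\eqref{eq:ratio}, we arrive at
\[
\Big|\sum_{i\in\cl G}P(\bs a_i)\|(\bs a_i)_R\|_2^{1-2l}-\kappa\,\bb E\big[P(\bs g)\|\bs g_R\|_2^{1-2l}\big]\Big|\le A^2C^q\vartheta^{q/2}.
\]

Set $\lambda=\sqrt q/4$ and $w_i=\|(\bs a_i)_R\|_2/\lambda$. The pair $(\bs g\cdot\bs x',\bs g\cdot\bs h')$ is standard Gaussian and independent of $\bs g_R$. So the left side above, multiplied by $\lambda^{2l-1}$, equals $|{\sf M}(M)-{\sf G}(M)|$. Finally, $\lambda^{2l-1}\le\lambda^{-1}e^{\lambda^2}l!\le C^ql!$, and $A^2C^q\vartheta^{q/2}\le(CL^{2-C_1/2})^q$. Since $L\ge2$, both claims hold for $C_1$ large enough.
\end{proof}

To use these moments, we need polynomial approximations of the modulus and of the complex sign. For a polynomial in $t$, let $\|\sum_jc_jt^j\|_*:=\sum_j|c_j|\,j!$.

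\begin{lemma}
\label{lem:poly}
For each integer $d\ge1$, there are real polynomials $W$ and $U$, of degrees at most $2d$ and $2d-1$, such that, for all $t\ge0$,
\begin{equation}
\label{eq:sandwich}
|1-\sqrt t\,U(t)|\le W(t),\qquad|\sqrt t-tU(t)|\le W(t)/\sqrt{2d}.
\end{equation}
Moreover, $\int_0^\infty W(t)e^{-t}dt=\frac1{d+1}$, $\|W\|_*\le9^d$ and $\|tU\|_*\le2d\,9^d$.
\end{lemma}

\begin{proof}
Take $W=K^2$, where
\[
K(t)=\frac1{d+1}\sum_{l=0}^dL_l(t)=\sum_{j=0}^d\binom dj\frac{(-t)^j}{(j+1)!}.
\]
Orthonormality gives the integral, and $\binom{i+j}i\le2^{i+j}$ gives $\|W\|_*\le9^d$. The polynomial $K$ is a multiple of the generalized Laguerre polynomial $L_d^{(1)}$, so its roots are positive. Hence $W(t)=\sum_je_j(-t)^j$, where the $e_j$ are elementary symmetric functions of positive numbers. In particular, $e_{i+j}\le e_ie_j$. Define
\[
U(t)=\frac1\pi\int_0^\infty\frac{W(-y)-W(t)}{t+y}\,\frac{dy}{W(-y)\sqrt y}.
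\]
The first fraction is a polynomial in $t$. Its coefficient of $(-t)^i$ is
\[
\sum_{j>i}e_jy^{j-1-i}\le W(-y)\min\{e_{i+1},\,e_i/y\}.
\]
Splitting the integral at $y=1$, we find that the $i$-th coefficient of $U$ has modulus at most $\frac2\pi(e_{i+1}+e_i)$. Thus $\|tU\|_*\le\frac2\pi(1+2d)9^d\le2d\,9^d$.

For $t>0$, the identity $t^{-1/2}=\frac1\pi\int_0^\infty\frac{dy}{(t+y)\sqrt y}$ yields
\[
t^{-1/2}-U(t)=\frac{W(t)}\pi\int_0^\infty\frac{dy}{W(-y)(t+y)\sqrt y}.
\]
The first bound in~\eqref{eq:sandwich} follows from $W(-y)\ge1$. The second follows from $t/(t+y)\le1$, $W(-y)\ge(1+\frac d2y)^2$, and $\frac1\pi\int_0^\infty(1+\frac d2y)^{-2}y^{-1/2}dy=(2d)^{-1/2}$. Continuity covers $t=0$.
\end{proof}

We can now bound what the RIP of order $k$ implies at sparsity $s$.

\begin{theorem}
\label{thm:upper}
There is a universal $c_0\in(0,1)$ with the following property. Let $1\le k\le s\le n$ and $0<\delta<1$, and assume that $\varepsilon=\varepsilon(s,k,\delta)\le c_0$. If $\bPhi$ has the ($\ell_1,\ell_2$)-RIP$(k,\delta)$, then
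\[
\delta_{2s}(\bPhi)\le C\varepsilon^{3/2},
\]
and every unit $s$-sparse $\bs x_0$ observed through~\eqref{eq:model} satisfies
\[
\|\bs x_0-\hat{\bs x}\|_2\le C(\varepsilon+\tau).
\]
\end{theorem}

\begin{proof}
Let $c_0=1/(54C_1)$, $d=\lfloor c_0/\varepsilon\rfloor\ge c_0/(2\varepsilon)$, $q=4d+2\le6d$ and $L=2s/k$. By~\eqref{eq:eps}, $9q\le k$ and $\delta\le L^{-C_1q}$. So Lemma~\ref{lem:moments} applies to any orthonormal $\bs x,\bs h$ supported in a common set of size at most $2s$. We use it on
\[
F_1=|X|^2U(|X|^2),\qquad F_2=YX^*U(|X|^2),\qquad F_3=(1+|Y|^2)W(|X|^2).
\]
Their monomials have $l\le2d+1=q/2$. By \eqref{eq:moments} and Lemma~\ref{lem:poly},
\begin{equation}
\label{eq:match}
|{\sf M}(F_j)-{\sf G}(F_j)|\le4d\,9^d\,4^{-q}\le4^{-d},\qquad j=1,2,3.
\end{equation}

We have ${\sf G}(|X|)=1$, ${\sf G}(F_2)=0$ and ${\sf G}(F_3)=\kappa\,\bb E[(\sigma^{-1}+\sigma)W(\sigma^2|g_1|^2)]$. Given $\sigma$, the mean of $W(\sigma^2|g_1|^2)$ is $\sigma^{-2}\int_0^\infty W(t)e^{-t/\sigma^2}dt$. This is at most $\sigma^{-2}/(d+1)$ if $\sigma\le1$, and at most $\sigma^{4d}\|W\|_*$ if $\sigma>1$. Moreover,
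\[
\bb E\sigma^{-4}=256\,\frac{2q(2q+1)}{q^2}\le C,\qquad
\bb E\sigma^{2q}=\Big(\frac q{16}\Big)^q\frac{\Gamma(q)}{\Gamma(2q)}\le16^{-q}.
\]
Hence ${\sf G}(F_3)\le2\kappa\big(\bb E\sigma^{-4}/(d+1)+9^d\,\bb E\sigma^{2q}\big)\le C/d$. By~\eqref{eq:match}, ${\sf M}(F_3)\le C/d$ as well.

Since ${\sf M}(|X|)=\sum_{i\in\cl G}|(\bPhi\bs x)_i|$, the bounds \eqref{eq:discard}, \eqref{eq:sandwich} and \eqref{eq:match} give
\begin{equation}
\label{eq:radial}
\big|\|\bPhi\bs x\|_1-1\big|\le4^{-q}+4^{-d}+\frac{{\sf M}(F_3)+{\sf G}(F_3)}{\sqrt{2d}}\le Cd^{-3/2}.
\end{equation}
Every unit $2s$-sparse $\bs x$ belongs to such a pair, so the first claim is proved.

Next, \eqref{eq:sandwich} gives $|\sign_{\bb C}(X)-XU(|X|^2)|\le W(|X|^2)$, including at $X=0$. With $\bs z^0=\sign_{\bb C}(\bPhi\bs x)$, and since $|Y|\le1+|Y|^2$,
\begin{equation}
\label{eq:tangential}
|\scp{\bs h}{\bPhi^H\bs z^0}|\le4^{-q}+|{\sf M}(F_2)|+{\sf M}(F_3)\le C/d .
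\end{equation}

We finish as in~\cite{FDVJ}. Take $\bs x=\bs x_0$, and let $\cl S$ be the union of its support and of the indices kept by ${\sf H}_s$. The component of $(\bPhi^H\bs z^0)_{\cl S}$ along $\bs x_0$ is $\|\bPhi\bs x_0\|_1$, and \eqref{eq:tangential} bounds the orthogonal component. So $\|(\bPhi^H\bs z^0)_{\cl S}-\bs x_0\|_2\le C/d$. By duality, $\|(\bPhi^H(\bs z-\bs z^0))_{\cl S}\|_2\le(1+\delta_{2s}(\bPhi))\tau$. Finally, $\hat{\bs x}$ is a best $s$-term approximation of $(\bPhi^H\bs z)_{\cl S}$, so $\|\bs x_0-\hat{\bs x}\|_2\le2\|\bs x_0-(\bPhi^H\bs z)_{\cl S}\|_2$.
\end{proof}

\section{Matrices attaining the bounds}
\label{sec:examples}

We now show that the logarithm and the term $1/k$ in Thm.~\ref{thm:upper} are both necessary. We perturb the Gaussian density by an oscillating function of $|\bs g\cdot\bs u|$, where $\bs u$ is a flat vector. A $k$-sparse vector is not correlated enough with $\bs u$ to detect the oscillation, whereas a vector close to $\bs u$ is. Throughout this section, $1\le k<s\le n$, $0<\delta<1$ and
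\[
\gamma:=(1-k/s)\,\varepsilon(s,k,\delta).
\]

\begin{lemma}
\label{lem:law}
There are a number $d\in[1,C/\gamma]$, real orthonormal vectors $\bs u,\bs h$ supported in $[s]$, and a random vector $\bs a\in\bb C^n$ whose density with respect to the law of $\bs g$ is at most $2$, such that $f(\bs x):=\kappa\,\bb E|\bs a\cdot\bs x|$ satisfies:
\begin{itemize}
\item[(i)] $|f(\bs x)-1|\le\delta/4$ for every unit $k$-sparse $\bs x$;
\item[(ii)] $f(\bs u)\le\min\{1,f(\bs u_{\theta_0})\}-c_1d^{-3/2}$.
\end{itemize}
Here $c_1=8\cdot10^{-4}$, $\bs u_\theta=\bs u\cos\theta+\bs h\sin\theta$ and $\theta_0=\arcsin(1/\sqrt{2d})$.
\end{lemma}

\begin{proof}
For an integer $N$ with $k<N\le s$, let $\bs u$ equal $N^{-1/2}$ on $[N]$ and zero elsewhere. Let $\bs h$ be any real unit vector supported in $[N]$ and orthogonal to $\bs u$. In $L^2(e^{-t}dt)$,
\[
\kappa\sqrt t=1-\sum_{l\ge1}b_lL_l(t),\qquad
b_l=\frac{1}{4^l(2l-1)}\binom{2l}l\in\Big[\frac1{4l^{3/2}},\frac12\Big].
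\]
For a unit vector $\bs x$, the Hille--Hardy formula says that $\bb E[L_l(|\bs g\cdot\bs x|^2)L_j(|\bs g\cdot\bs u|^2)]$ equals $|\scp{\bs x}{\bs u}|^{2l}$ if $j=l$, and zero otherwise. So, if $\psi=\sum_{l\ge0}\pi_lL_l$ for a probability distribution $(\pi_l)$, then
\begin{equation}
\label{eq:HH}
\kappa\,\bb E\big[|\bs g\cdot\bs x|\,\psi(|\bs g\cdot\bs u|^2)\big]=\pi_0-D(|\scp{\bs x}{\bs u}|^2),
\qquad D(y):=\sum_{l\ge1}\pi_lb_ly^l .
\end{equation}
We give two constructions. Both will satisfy (i), together with
\begin{equation}
\label{eq:profile}
\sum_{d\le l\le8d}\pi_l\ge\frac12,\qquad
\Big|f(\bs x)-1+\tfrac12D(|\scp{\bs x}{\bs u}|^2)\Big|\le10^{-4}d^{-3/2}\quad\text{for all unit }\bs x.
\end{equation}
This implies (ii), because $D\ge0$ on $[0,1]$ and
\[
D(1)-D\Big(1-\frac1{2d}\Big)\ge\frac{1-e^{-1/2}}{8\,(8d)^{3/2}}\ge2\cdot10^{-3}\,d^{-3/2}.
\]

\emph{First construction.} Let $N=s$, $d=\lceil\log(1/\delta)/\log(s/k)\rceil$ and $\psi(t)=e^{-t}L_d(2t)$. The inequality $|L_d(y)|\le e^{y/2}$ for $y\ge0$ gives $|\psi|\le1$. The multiplication formula $L_l(y/2)=2^{-l}\sum_j\binom ljL_j(y)$ gives $\pi_l=\binom ld2^{-l-1}$. This is a probability distribution on $\{l\ge d\}$ with mean $2d+1$. Markov's inequality proves the first part of~\eqref{eq:profile}.

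Let $\bs a$ have density $1+\frac12\psi(|\bs g\cdot\bs u|^2)$. By~\eqref{eq:HH}, the second part of~\eqref{eq:profile} holds with no error. A unit $k$-sparse $\bs x$ has $|\scp{\bs x}{\bs u}|^2\le k/s$, so $|f(\bs x)-1|\le\frac14(k/s)^d\le\delta/4$.

\emph{Second construction.} Let $N=\min\{s,2k\}$ and $d=8N^2/(N-k)$. Let $(\pi_l)$ be the Poisson distribution of mean $2d$. Chebyshev's inequality proves the first part of~\eqref{eq:profile}. The exponential generating function of the $L_l$ gives $\psi(t)=J_0(2\sqrt{2dt})$, where $J_0$ is the Bessel function. Therefore
\[
\psi(|\bs g\cdot\bs u|^2)=\frac1{2\pi}\int_0^{2\pi}\prod_{j\le N}\exp\Big(2\im\sqrt{2d/N}\;\Re\{e^{\im\phi}g_j\}\Big)\,d\phi .
\]
Write the $j$-th factor as $\varrho+\chi_j$, where $\varrho=e^{-2d/N}$ is its mean. For fixed $\phi$, the $\chi_j$ are independent and centered, and $|\chi_j|\le2$. The product equals $\sum_{J\subset[N]}\varrho^{N-|J|}\prod_{j\in J}\chi_j$.

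Let $r(\bs g)$ be the average over $\phi$ of the sum of the terms with $|J|\le k$. It is real, because $\phi\mapsto\phi+\pi$ conjugates each term. Since $d\le8N^2$,
\[
\max\{|r(\bs g)|,\pi_0\}\le3^N\varrho^{N-k}=(3e^{-16})^N\le10^{-4}d^{-3/2}.
\]
Every remaining term involves more than $k$ coordinates, so its conditional mean given any $k$ coordinates is zero. Thus $1+\frac12\big(\psi(|\bs g\cdot\bs u|^2)-r(\bs g)\big)$ is a probability density with values in $[0,2]$, under which any $k$ coordinates are standard Gaussian. With this law for $\bs a$, (i) holds with no error, and \eqref{eq:HH} gives the second part of~\eqref{eq:profile}.

\emph{Choice.} The first construction has $1/d\ge\frac12\min\{1,\log(s/k)/\log(1/\delta)\}$, and $\log(s/k)\ge\frac12(1-k/s)\log(2s/k)$. The second has $1/d\ge(1-k/s)/(32k)$. The smaller of the two values of $d$ is therefore at most $C/\gamma$.
\end{proof}

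Sampling rows from this distribution gives the main lower bound.

\begin{theorem}
\label{thm:lower}
Let $1\le k<s\le n$ and $0<\delta<1$. For every
\[
m\ge C\Big(\delta^{-2}k\log\frac{en}{k\delta}+s\log\frac{en}s+\gamma^{-3}\Big),
\]
there are a matrix $\bPhi\in\bb C^{m\times n}$ with the ($\ell_1,\ell_2$)-RIP$(k,\delta)$ and a unit $s$-sparse $\bs x_0$ such that $\bPhi\bs x_0$ has no zero entry and, without noise,
\[
\delta_s(\bPhi)\ge c\gamma^{3/2},\qquad\|\bs x_0-\hat{\bs x}\|_2\ge c\gamma,\qquad\cl E(\bs x_0,\hat{\bs x})\ge c\gamma .
\]
\end{theorem}

\begin{proof}
Let the rows of $\bPhi$ be independent copies of $\kappa\bs a^\top/m$, with $\bs a$ from Lemma~\ref{lem:law}. As the density is at most $2$, we have $f\le2\|\cdot\|_2$, and $|\bs a\cdot\bs x|$ is sub-Gaussian with a universal constant for each unit $\bs x$. Thus
\[
\bb P\big(\,\big|\|\bPhi\bs x\|_1-f(\bs x)\big|>t\big)\le2e^{-cmt^2}.
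\]

We use the covering argument of~\cite{BDDW08}. The unit $j$-sparse vectors have a $t$-net, built support by support, with at most $(en/j)^j(1+2/t)^{2j}$ points. Suppose that the deviation is at most $t\le1/4$ on this net. Since $\|\bPhi\cdot\|_1$ and $f$ are seminorms, every unit $j$-sparse $\bs x$ then has $\|\bPhi\bs x\|_1\le(2+t)/(1-t)\le3$, and a deviation of at most $6t$.

We apply this with $(j,t)=(k,\delta/12)$ and $(j,t)=(s,1/4)$. We also ask for a deviation of at most $c_1d^{-3/2}/4$ at $\bs u$ and $\bs u_{\theta_0}$. For $m$ as stated, all these events hold together with positive probability, and $\bPhi\bs u$ almost surely has no zero entry. Fix such a matrix. Then $\delta_k(\bPhi)\le\delta$ and $\delta_s(\bPhi)\ge1-\|\bPhi\bs u\|_1\ge\frac12c_1d^{-3/2}$.

The Lipschitz function $\varphi(\theta)=\|\bPhi\bs u_\theta\|_1$ satisfies $\varphi(\theta_0)-\varphi(0)\ge\frac12c_1d^{-3/2}$, with $\theta_0\le d^{-1/2}$. Moreover, $\bPhi\bs u_\theta$ has a zero entry for only finitely many $\theta\in[0,\theta_0]$. So there is a $\theta$ for which it has no zero entry and $\varphi'(\theta)\ge c_1/(2d)$.

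Take $\bs x_0=\bs u_\theta$ and $\bs v=\bPhi^H\sign_{\bb C}(\bPhi\bs x_0)$. Then $\varphi'(\theta)=\Re\scp{\bs u_{\theta+\pi/2}}{\bs v}$. The unit vector $\bs u_{\theta+\pi/2}$ is supported in $\cl S=[s]$ and orthogonal to $\bs x_0$. Hence $\|\bs v_{\cl S}-\alpha\bs x_0\|_2\ge c_1/(2d)$ for every $\alpha\in\bb C$.

Let $\cl T$ be the set kept by ${\sf H}_s$. Since $\|\bs v_{\cl S\setminus\cl T}\|_2\le\|\bs v_{\cl T\setminus\cl S}\|_2=\|\hat{\bs x}_{\cl S^c}\|_2$,
\[
\|\bs v_{\cl S}-\alpha\bs x_0\|_2\le\|\hat{\bs x}_{\cl S}-\alpha\bs x_0\|_2+\|\hat{\bs x}_{\cl S^c}\|_2\le\sqrt2\,\|\hat{\bs x}-\alpha\bs x_0\|_2 .
\]
The choice $\alpha=1$ bounds $\|\bs x_0-\hat{\bs x}\|_2$ from below. The choice $\alpha=\|\hat{\bs x}\|_2$ bounds $\cl E(\bs x_0,\hat{\bs x})$, because $\|\hat{\bs x}\|_2^2=\scp{\bPhi\hat{\bs x}}{\bs z}\le3\|\hat{\bs x}\|_2$. We conclude with $d\le C/\gamma$.
\end{proof}

For $k=s-1$, we have $\gamma\ge s^{-2}$ whatever the value of $\delta$. The order $s$ in Thm.~\ref{thm:order-s} is thus the smallest possible. Combining Thms.~\ref{thm:upper} and~\ref{thm:lower}, and using~\eqref{eq:direction}, which also covers the case $\varepsilon>c_0$, we obtain the worst case at lower orders.

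\begin{corollary}
\label{cor:sharp}
Let $1\le k\le s/2$, $s\le n$, $0<\delta<1$ and $\tau=0$. Let $\bPhi$ range over all matrices with $n$ columns and the ($\ell_1,\ell_2$)-RIP$(k,\delta)$, and $\bs x_0$ over all unit $s$-sparse vectors. Then, with $\varepsilon$ as in~\eqref{eq:eps},
\[
c\,\varepsilon\le\sup_{\bPhi,\,\bs x_0}\cl E(\bs x_0,\hat{\bs x})\le C\varepsilon .
\]
If moreover $\varepsilon\le c_0$, then $c\,\varepsilon^{3/2}\le\sup_{\bPhi}\delta_s(\bPhi)\le C\varepsilon^{3/2}$.
\end{corollary}

For instance, let $\delta$ be small and let $s\ge2\log(1/\delta)$ be even. The RIP of order $s$ ensures an error $O(\sqrt\delta)$. With the same constant at order $s/2$, the worst-case error is comparable to $1/\log(1/\delta)$, and the worst-case value of $\delta_s$ to $(\log\frac1\delta)^{-3/2}$.

\section{Conclusion}
\label{sec:conclusion}

For $s\ge2$, we have shown that $s$ is exactly the smallest order at which the ($\ell_1,\ell_2$)-RIP forces the noiseless PBP error on $s$-sparse signals to vanish with the RIP constant. At that order, the guarantee of~\cite{FDVJ} holds up to a universal factor, which we have not computed. At orders $k\le s/2$, we found the worst-case error on the direction up to universal factors. When $\varepsilon\le c_0$, we also found the worst-case growth of the RIP constant. Both depend only logarithmically on $\delta$, unlike their counterparts in linear CS.

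Our lower bounds concern PBP under the RIP alone; they do not apply to Gaussian matrices or to other decoders. For $s/2<k<s$, our upper and lower error bounds differ by the factor $1-k/s$, so the exact form of the transition as $k/s\to1$ remains open.

\begin{thebibliography}{99}

\bibitem{OL81} A.~V. Oppenheim and J.~S. Lim, ``The importance of phase in signals,'' \emph{Proc. IEEE}, vol.~69, 1981.

\bibitem{Bou13} P.~T. Boufounos, ``Sparse signal reconstruction from phase-only measurements,'' in \emph{Proc. SampTA}, 2013.

\bibitem{JF21} L.~Jacques and T.~Feuillen, ``The importance of phase in complex compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:2001.02529.

\bibitem{CN} J.~Chen and M.~K. Ng, ``Uniform exact reconstruction of sparse signals and low-rank matrices from phase-only measurements,'' arXiv:2209.12824.

\bibitem{CNS} J.~Chen, M.~K. Ng, and J.~Scarlett, ``Robust instance optimal phase-only compressed sensing,'' arXiv:2408.06275.

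\bibitem{CLM} J.~Chen, L.~Lai, and A.~Maleki, ``Phase transitions in phase-only compressed sensing,'' arXiv:2501.11905.

\bibitem{FDVJ} T.~Feuillen, M.~E. Davies, L.~Vandendorpe, and L.~Jacques, ``($\ell_1,\ell_2$)-RIP and projected back-projection reconstruction for phase-only measurements,'' \emph{IEEE Signal Process. Lett.}, vol.~27, 2020; arXiv:1912.02880.

\bibitem{Fou17} S.~Foucart, ``Flavors of compressive sensing,'' in \emph{Approximation Theory XV}. Springer, 2017.

\bibitem{NT09} D.~Needell and J.~A. Tropp, ``CoSaMP: Iterative signal recovery from incomplete and inaccurate samples,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~26, 2009.

\bibitem{KZ} P.~Koiran and A.~Zouzias, ``On the certification of the restricted isometry property,'' arXiv:1103.4984.

\bibitem{Fou23} S.~Foucart, ``Linearly embedding sparse vectors from $\ell_2$ to $\ell_1$ via deterministic dimension-reducing maps,'' arXiv:2310.18565.

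\bibitem{BL88} J.~Bourgain and J.~Lindenstrauss, ``Projection bodies,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1317. Springer, 1988, pp.~250--270.

\bibitem{Gro96} H.~Groemer, \emph{Geometric Applications of Fourier Series and Spherical Harmonics}. Cambridge Univ. Press, 1996.

\bibitem{DGJSV} I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio, and E.~Viola, ``Bounded independence fools halfspaces,'' \emph{SIAM J. Comput.}, vol.~39, 2010.

\bibitem{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. FOCS}, 2017.

\bibitem{AGM03} N.~Alon, O.~Goldreich, and Y.~Mansour, ``Almost $k$-wise independence versus $k$-wise independence,'' \emph{Inf. Process. Lett.}, vol.~88, 2003.

\bibitem{Sze75} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. Amer. Math. Soc., 1975.

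\bibitem{DLMF} F.~W.~J. Olver \emph{et al.}, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010, ch.~18.

\bibitem{BDDW08} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.

\end{thebibliography}
\end{document}
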